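# The cost of few-body observables in compressive quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive tomography is meant to reconstruct a nearly $s$-sparse $n$-qubit process from $O(sn)$ experimental configurations, and it was proposed that few-body observables would suffice. Here we determine what a restriction to $k$-body observables costs. We assume exact expectation values and configurations fixed in advance, and we require the standard $\ell_2/\ell_1$ error bound for every process. In the Pauli basis, for $s\to\infty$ and $k\gg\sqrt{n\ln s}$, the least number of configurations is $s^{(1+o(1))\theta}$ up to a factor polynomial in $n$. The exponent is $\theta=\pi/\big(2\arcsin\frac{2k}{3n-2k}\big)$ for $k\le 3n/4$, and $\theta=1$ beyond. It equals $3$ at $k=n/2$ and is about $3\pi n/4k$ for $k\ll n$. The lower bound holds for every estimator, and $\ell_1$ minimization achieves the upper bound in every orthonormal basis of unitary operators. For unlimited data, arbitrary bases and $1\ll\ln s\ll n$, we also show that $k=\sqrt{2n\ln s}$ is the sharp threshold for determining all $s$-sparse process matrices up to vanishing trace distance.

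---

Characterizing a quantum device requires both many measurement settings and the joint readout of many qubits. Compressive process tomography, introduced by Kosut [1] and by Shabani *et al.* [2], addresses the first difficulty. If the process matrix of $n$ qubits is nearly $s$-sparse in a known basis, it is to be recovered from $O(sn)$ expectation values instead of about $16^n$.

Reference [2] also addresses the second difficulty. In a lossy experiment, normalizing a $k$-body expectation value takes $2^k$ count rates, so $k$ should be small. The authors reconstructed a two-qubit gate from single-body observables, and they suggested that $k$ may be kept as small as desired in larger systems. This leaves a quantitative question: how many configurations does the method need when only $k$-body observables are available?

Here we find the exponent of $s$ in that number, for noise-free data and configurations chosen in advance. In the Pauli basis it depends only on $k/n$, and it exceeds one whenever $k<3n/4$. The two savings therefore cannot be combined in large systems, even with unlimited precision.

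Later work applied the sparse method to superconducting gates [3], proved recovery guarantees for low Kraus rank [4,5], and estimated Pauli error rates efficiently [6]. These protocols do not limit the weight of the observables. Liu and Wild [7] reconstruct one-dimensional channels from local data, assuming exponential decay of conditional mutual information.

The closest results we know are classical. A degree-$k$ polynomial that approximates OR within $\varepsilon$ needs coefficients of total size $2^{\Theta(n\log(1/\varepsilon)/k)}$, over a wide range of $k$ [8–10]. This measures the *precision* required of $k$-wise marginals, up to a constant in the exponent. We bound the *number* of exact measurements and identify the constant. Our upper bounds also cover coherent and non-unital errors.

Let $d=2^n$ and $\tau(A)=\mathrm{Tr}(A)/d$. A process is a completely positive, trace-preserving map
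$$
\mathcal S(\rho)=\sum_{\alpha,\beta=1}^{d^2}\chi_{\alpha\beta}\,\Gamma_\alpha\rho\,\Gamma_\beta^\dagger,
\qquad \tau(\Gamma_\alpha^\dagger\Gamma_\beta)=\delta_{\alpha\beta},
\tag{1}
$$
so that $\mathrm{Tr}\,\chi=1$. The basis is *unitary* if every $\Gamma_\alpha$ is unitary. The main example is the *Pauli-error basis* $\{PU\}$ of a target gate $U$, with $P$ running over the Pauli strings. In this basis the ideal gate is 1-sparse, and $U=I$ gives the Pauli basis.

An observable $M$ is *$k$-body*, where $1\le k\le n$, if it is a real combination of Pauli strings of weight at most $k$. A product of single-qubit readouts on all the qubits is thus $n$-body. A $k$-body *configuration* is a pair $(\rho,M)$ with an arbitrary input state $\rho$. It returns the number $\mathrm{Tr}[M\mathcal S(\rho)]$.

Write $\sigma_s(\chi)$ for the entrywise $\ell_1$ distance from $\chi$ to the matrices with at most $s$ nonzero entries. Call a list of configurations *$(s,C)$-faithful* if some estimate $\chi^\star$, depending only on its data, satisfies
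$$
\|\chi^\star-\chi\|_{\ell_2}\le \frac{C}{\sqrt s}\,\sigma_s(\chi)\qquad\text{for every process }\chi.
\tag{2}
$$
This is the error bound of Ref. [2] without measurement noise. The estimate used there is
$$
\text{minimize }\|\chi'\|_{\ell_1}\text{ over the processes }\chi'\text{ that reproduce the data}.
\tag{3}
$$

Our results are governed by the function
$$
\theta(\kappa)=\frac{\pi}{2\arcsin\frac{2\kappa}{3-2\kappa}}\quad\left(0<\kappa\le\tfrac34\right),
\qquad \theta(\kappa)=1\quad\left(\tfrac34\le\kappa\le1\right).
\tag{4}
$$
It satisfies $3/4\le\kappa\theta(\kappa)\le3\pi/4$, and $\kappa\theta(\kappa)\to3\pi/4$ as $\kappa\to0$.

| $\kappa$ | $3/4$ | $2/3$ | $1/2$ | $1/4$ | $1/10$ |
|---|---|---|---|---|---|
| $\theta(\kappa)$ | $1$ | $1.69$ | $3$ | $7.80$ | $21.97$ |

**Theorem 1 (necessary configurations).** *Let $2\le s\le4^n$ and $C\ge1$. In the Pauli-error basis of any gate $U$, the length $m$ of an $(s,C)$-faithful list of $k$-body configurations obeys*
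$$
m+1\ge\left(\frac{s}{600\,C^2\ln s}\right)^{\theta(k/n)}.
\tag{5}
$$
*For any $0<\eta\le1$, this remains true if (2) is required only for $U$ followed by Pauli noise of total probability at most $\eta$.*

**Theorem 2 (sufficient configurations).** *Let $k_0=\sqrt{10\,n\ln(32s)}$, assume $2k_0\le k\le n$, and put*
$$
\Lambda=(16s)^{\theta((k-k_0)/n)}.
$$
*There is a list of $m$ configurations, each measuring one Pauli string of weight at most $k$, for which every solution of (3) satisfies (2) with $C=1$. With absolute implied constants, one can take:*

*(i) $m=O(n^2\Lambda\ln^2(n\Lambda))$ in any given unitary basis;*

*(ii) $m=O(n\Lambda\ln^2\Lambda)$, with pure inputs, in a Pauli-error basis;*

*(iii) $m=O(n^3\Lambda\ln^2\Lambda)$, with pure product inputs, in the Pauli-error basis of a Clifford gate.*

The proofs are in Appendices B–D. Fix $C\ge1$, and let $m_*$ be the length of a shortest faithful list in a Pauli-error basis. The product $\kappa\theta(\kappa)$ extends to a positive continuous function on $[0,1]$. The two theorems therefore give
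$$
\ln m_*=(1+o(1))\,\theta(k/n)\ln s+O(\ln n)
\tag{6}
$$
whenever $s\to\infty$ and $k/\sqrt{n\ln s}\to\infty$.

In particular, if $s$ grows as a power of $n$, Theorem 1 allows a polynomial number of configurations only for $k=\Omega(n)$. One can also charge the normalization overhead $2^k$ of Ref. [2]. For $s$ above a constant depending on $C$, and $\ln(32s)\le n/40$, the theorems give
$$
\min_k\,2^km_*=\exp\Theta\big(\sqrt{n\ln s}\big).
$$

The $O(sn)$ scaling in Ref. [2] was derived from a restricted isometry property, under an assumption that the random configurations are nearly isotropic on average. Appendix F shows that, in a Pauli-error basis, the required isometry is impossible for $k\le0.31n$. None of this contradicts the two-qubit experiment. The bound (5) becomes informative only when $s$ is in the thousands.

The exponent has a geometric origin. Choose a Pauli observable that acts on each qubit independently with probability $3(1-z)/4$. The mean-square signal produced by a difference of two processes is then a polynomial $g(z)$, and $g(0)$ is their squared $\ell_2$ distance. Observables of weight at most $\kappa n$ essentially probe only the segment $[1-4\kappa/3,\,1]$. The number $1/\theta(\kappa)$ is the harmonic measure of this segment in the unit disk, seen from the origin, and it controls the extrapolation to $z=0$.

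We next ask what can be learned below the range of Theorem 2, and in bases that need not be unitary, such as the singular-value basis of Ref. [2]. Call two processes *$k$-equivalent* if they agree on every $k$-body configuration. For $k<n$ define
$$
E_k=\min_{\deg p\le k}\ \max_{w=0,\dots,n}|p(w)-\delta_{w0}|,
\qquad
b_k=2^{-n}\!\!\sum_{w\le(n-k-1)/2}\binom nw .
$$
The first quantity is the best error of a degree-$k$ approximation to OR, familiar from approximate inclusion–exclusion [11]. It satisfies
$$
b_k\le E_k\le e^{-(k+1)^2/(2n+1)}.
\tag{7}
$$
The left inequality is due to Ref. [10], and the right one follows from classical orthogonal polynomials.

**Theorem 3 (unlimited data).** *Let $1\le k<n$ and $s\ge2$.*

*(i) The maximum of $\|\chi-\chi'\|_{\rm op}$ over all $k$-equivalent pairs of processes is exactly $2E_k$.*

*(ii) In every orthonormal basis, a $k$-equivalent pair satisfies $\frac12\|\chi-\chi'\|_{\rm tr}\le2sE_k+\sigma_s(\chi)$.*

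*(iii) In some orthonormal basis there is a $k$-equivalent pair, both $s$-sparse, with $\frac12\|\chi-\chi'\|_{\rm tr}=\min\{1,\,2(s-1)b_k\}$.*

Appendix E contains the proof. Part (i) assumes no sparsity: the $k$-body data fix every entry of $\chi$, in every basis, to within $2E_k$. Nothing similar holds for states, since two orthogonal GHZ states share all their $(n-1)$-body marginals. The difference comes from trace preservation.

For $\sqrt n\ll k\ll n$, the binomial tail satisfies $\ln b_k\sim-k^2/2n$. Let $s\to\infty$ with $\ln s=o(n)$, and fix $\delta>0$. If $k\ge(1+\delta)\sqrt{2n\ln s}$, every $s$-sparse process matrix is determined, among all processes, up to trace distance $o(1)$. If $k\le(1-\delta)\sqrt{2n\ln s}$, there is a basis in which two $s$-sparse process matrices are orthogonal and give identical data.

The extremal pair in (i) can be taken to be $U$ followed by Pauli noise, so that $\sigma_s\le1$ in the Pauli-error basis. A faithful list in that basis, of any length, therefore requires $E_k\le C/\sqrt s$. In the same limit this means $k\ge(1-o(1))\sqrt{n\ln s}$. The restriction on $k$ in Theorem 2 is thus necessary up to a constant factor.

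Several questions remain. We have counted configurations and not repetitions, and the lists in Theorem 2 may need exponentially accurate expectation values. Theorem 1 does not cover adaptive protocols, random lists that need only succeed for each process separately, or recovery of exactly sparse processes alone. The polynomial dependence on $n$ in (6) is also undetermined.

## Appendix A: Norms and Pauli strings

The $\ell_1$ and $\ell_2$ norms are entrywise, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ are the operator and trace norms. For operators on $\mathbb C^d$ we use $\|A\|_\tau^2=\tau(A^\dagger A)$, for which the Pauli strings are orthonormal.

Modulo phases, the strings form an abelian group of order $4^n$. Let $|P|$ be the weight of $P$, and let $\langle P,Q\rangle=\pm1$ according as $P$ and $Q$ commute or anticommute. For a function $f$ on this group put $\hat f(P)=\sum_Qf(Q)\langle P,Q\rangle$. Then $\widehat{f*f'}=\hat f\hat f'$ and $\|f\|_{\ell_2}^2=4^{-n}\sum_P|\hat f(P)|^2$.

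We say that $f$ has *degree at most $k$* if $\hat f(P)=0$ for $|P|>k$. The uniform distribution $\nu$ on the $3n$ strings of weight one satisfies
$$
\hat\nu(P)=1-\frac{4|P|}{3n}.
\tag{A1}
$$

For complex $z$ define
$$
\mu_z(P)=\Big(\frac{1+3z}{4}\Big)^{n-|P|}\Big(\frac{1-z}{4}\Big)^{|P|},
\qquad
\mathcal N_z(A)=\sum_P\mu_z(P)\,PAP.
\tag{A2}
$$
A one-qubit calculation gives $\mathcal N_z(Q)=z^{|Q|}Q$. Hence $\mathcal N_0(A)=\tau(A)I$, and $\mathcal N_z$ is a contraction in $\|\cdot\|_\tau$ for $|z|\le1$. For $0\le z\le1$, $\mu_z$ is a probability distribution under which $|P|$ is binomial with mean $3n(1-z)/4$.

## Appendix B: Extrapolation from a segment

Estimates of the following kind are standard for polynomials with bounded coefficients [12] and in population recovery [13,14]. We need two versions with the same exponent.

Fix $0<\kappa<3/4$, write $\theta=\theta(\kappa)$, and put
$$
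u=\frac{2\kappa}{3-2\kappa},\qquad
x=1-\frac{4\kappa}{3}=\frac{1-u}{1+u},\qquad
v(z)=u\,\frac{1+z}{1-z}.
$$
The map $v$ sends the unit disk onto the right half-plane. It sends $[x,1)$ onto $[1,\infty)$ and $[-1/3,0]$ onto $[u/2,u]$. On the closed right half-plane, the real part of the principal branch of $\arccos v$ lies in $[0,\pi/2]$. It equals $0$ on $[1,\infty)$ and $\pi/2$ on the imaginary axis.

**Lemma 1.** *There is a probability measure $\lambda$ on $[x,1]$ such that $\int|g|\,d\lambda\ge|g(0)|^\theta$ for every polynomial $g$ bounded by $1$ on the unit disk.*

*Proof.* The function $1-\frac2\pi\mathrm{Re}\arccos v(z)$ is bounded and harmonic on the disk slit along $[x,1)$. Away from $z=1$, its boundary values are $1$ on the slit and $0$ on the circle. The harmonic measure of the slit at the origin is therefore $\frac2\pi\arcsin u=1/\theta$.

Let $\lambda$ be harmonic measure restricted to the slit and normalized. The function $\ln|g|$ is subharmonic and is nonpositive on the circle. With Jensen's inequality this gives
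$$
\theta\ln|g(0)|\le\int\ln|g|\,d\lambda\le\ln\int|g|\,d\lambda.\qquad\square
$$

**Lemma 2.** *Let $0<t\le h$ and $h\ge1$. There is a real power series $\psi(z)=\sum_{j\ge0}\psi_jz^j$ with*
$$
\sum_j|\psi_j|\le13\sqrt h,\qquad
\psi\ge e^{-t}\ \text{on }[-\tfrac13,0],\qquad
|\psi|\le2e^{-\theta t}\ \text{on }[x,1].
$$

*Proof.* Put $L=t/\arcsin u$, so that $\pi L/2=\theta t$ and $uL\le t$. Let
$$
T(v)=\cosh(L\arccos v),\qquad H=\cosh\theta t.
$$
On the two sides of the cut $[1,\infty)$, the boundary values of $\arccos v$ are $\pm i\,\mathrm{arccosh}\,v$. Since $\cosh$ is even, $T$ is continuous across the cut and hence analytic for $\mathrm{Re}\,v>-1$. Also $|T|\le1$ on the cut.

On the closed right half-plane we have $|T|\le H$ and $|T'(v)|\le LH|1-v^2|^{-1/2}$. The latter bound is at most $LH$ on the imaginary axis and tends to zero at infinity. By the maximum principle, $|T'|\le LH$ throughout the half-plane.

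Define
$$
\psi(z)=(1-z)^2\,T(v(z))/H,
$$
which is real on $(-1,1)$. On $[x,1)$ we have $|\psi|\le1/H\le2e^{-\theta t}$. On $[-1/3,0]$,
$$
\psi\ge\frac{\cosh(L\arccos u)}{H}=\frac{\cosh(\theta t-t)}{\cosh\theta t}\ge e^{-t}.
$$

Since $v'=2u/(1-z)^2$, we have $|\psi|\le4$ and $|\psi'|\le4+2t$ on the disk. Parseval's identity gives $\sum\psi_j^2\le16$ and $\sum j^2\psi_j^2\le(4+2t)^2$. Splitting the sum at $J=\lceil h\rceil$ and applying Cauchy–Schwarz,
$$
\sum_j|\psi_j|\le4\sqrt{J+1}+\frac{4+2t}{\sqrt J}\le(4\sqrt3+6)\sqrt h\le13\sqrt h.
$$
The series is therefore continuous on the closed disk, which covers the endpoint $z=1$. $\square$

## Appendix C: Lower bound from a signed random walk

We prove Theorem 1. A probability vector $p$ on the strings defines the process
$$
\rho\mapsto\sum_Qp(Q)\,QU\rho\,U^\dagger Q,
$$
whose process matrix is $\mathrm{diag}(p)$. A configuration with $M=\sum_{|P|\le k}M_PP$ returns $\sum_Qp(Q)f(Q)$, where
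$$
f(Q)=\sum_{|P|\le k}M_P\,\mathrm{Tr}(PU\rho\,U^\dagger)\,\langle P,Q\rangle.
\tag{C1}
$$
Let $\mathcal F$ be the real span of the constant function and the $m$ functions (C1). Its dimension is at most $m+1$, and its elements have degree at most $k$.

Fix $s$ strings, one of which is $I$. The vectors $p$ supported on them with $p(I)\ge1-\eta$ form a convex set of dimension $s-1$, and (2) recovers each of them exactly. Hence $m\ge s-1$, which proves (5) for $k\ge3n/4$. Assume from now on that $k<3n/4$, so that $n\ge2$.

*What faithfulness implies.* We adapt the usual null-space argument [15] to probability vectors. Let $\Delta\ne0$ be real and orthogonal to $\mathcal F$. Its entries sum to zero, so its positive and negative parts give probability vectors
$$
p_\pm=(1-\eta)\,\delta_I+2\eta\,\Delta_\pm/\|\Delta\|_{\ell_1}.
$$
These have the same data, and $\sigma_s\le\eta$ for both. By (2), $\|p_+-p_-\|_{\ell_2}\le2C\eta/\sqrt s$. Thus
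$$
\|\Delta\|_{\ell_2}\le\frac C{\sqrt s}\,\|\Delta\|_{\ell_1}\qquad\text{for all }\Delta\perp\mathcal F.
\tag{C2}
$$

*A nearly invisible vector.* Define $t$ by $e^{2t}=s/(600C^2\ln s)$. If $t\le0$ there is nothing to prove. Otherwise $h=\frac12\ln s$ is at least $\max\{t,1\}$. Take $\psi$ from Lemma 2 with $\kappa=k/n$, and set
$$
\Psi=\sum_{j\ge0}\psi_j\,\nu^{*j},\qquad\gamma=2e^{-\theta t}.
$$
Then $\|\Psi\|_{\ell_1}\le13\sqrt h\le10\sqrt{\ln s}$. By (A1), $\hat\Psi(P)=\psi(1-4|P|/3n)$, so
$$
|\hat\Psi(P)|\le\gamma\quad(|P|\le k),\qquad
\hat\Psi(P)\ge e^{-t}\quad(|P|\ge3n/4).
\tag{C3}
$$

*An exactly invisible vector.* Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and let $\{e_i\}$ be an orthonormal basis of $\mathcal F$. Consider the translates $\Psi_R(Q)=\Psi(RQ)$. Each $e_i$ has degree at most $k$, so (C3) gives
$$
\sum_R\|\Pi\Psi_R\|_{\ell_2}^2=\sum_i\|\Psi*e_i\|_{\ell_2}^2\le(m+1)\gamma^2.
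$$
There are $4^n$ translates. One of them therefore satisfies
$$
\|\Pi\Psi_R\|_{\ell_1}\le2^n\|\Pi\Psi_R\|_{\ell_2}\le\gamma\sqrt{m+1}.
$$
For this $R$, the vector $\Delta=\Psi_R-\Pi\Psi_R$ is orthogonal to $\mathcal F$, and
$$
\|\Delta\|_{\ell_1}\le10\sqrt{\ln s}+\gamma\sqrt{m+1}.
$$

The subtracted term has degree at most $k$, so $|\hat\Delta(P)|\ge e^{-t}$ whenever $|P|\ge3n/4$. A binomial variable with $n$ trials and success probability greater than $1/n$ is at least its mean with probability greater than $1/4$ [16]. At least a quarter of all strings thus have $|P|\ge3n/4$, and Parseval's identity gives $\|\Delta\|_{\ell_2}\ge e^{-t}/2$.

Inserting the two estimates in (C2),
$$
10\sqrt{\ln s}+\gamma\sqrt{m+1}\ \ge\ \frac{\sqrt s\,e^{-t}}{2C}=\frac12\sqrt{600\ln s}\ \ge\ 12\sqrt{\ln s}.
$$
Since $\ln s\ge2$, this gives $\gamma\sqrt{m+1}\ge2$. Hence $m+1\ge e^{2\theta t}$, which is (5). $\square$

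## Appendix D: Performance of $\ell_1$ minimization

We prove Theorem 2. The first ingredient is a sampling estimate of a known type [17]. For completeness we derive it by Maurey's method, following the margin argument of Ref. [18].

**Lemma 3.** *Let $\phi$ be a finitely valued random vector in $\mathbb C^N$ with entries of modulus at most $1$, and let $0<\epsilon\le1/2$. There are $r=O(\epsilon^{-1}\ln^2(1/\epsilon)\ln(2N))$ values $\phi_1,\dots,\phi_r$ of $\phi$ with the following property. If $\|\Delta\|_{\ell_1}=1$ and $\phi_i\cdot\Delta=0$ for all $i$, then $\mathbb E|\phi\cdot\Delta|^2<\epsilon$.*

*Proof.* Let $J=\lceil\log_4(2/\epsilon)\rceil$. For $1\le j\le J$ put
$$
p_j=\frac{\epsilon\,4^j}{8J}\le1,\qquad q_j=\big\lceil64\cdot4^j\ln(32/p_j)\big\rceil.
$$
Let $\mathcal V$ consist of $0$ and the coordinate vectors multiplied by $\pm2$ or $\pm2i$. For each average $\xi$ of $q_j$ elements of $\mathcal V$, consider the event
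$$
A_{j,\xi}=\{|\phi\cdot\xi|>2^{-j-1}\}.
$$

Draw $r$ independent samples of $\phi$. If $\Pr A_{j,\xi}\ge3p_j/4$, the Chernoff bound shows that its sample frequency is at most $p_j/4$ with probability at most $e^{-rp_j/6}$. There are at most $(4N+1)^{q_j}$ choices of $\xi$, and $q_j/p_j=O(\epsilon^{-1}\ln^2(1/\epsilon))$. For the stated $r$, a union bound lets us fix samples for which this happens for no pair $(j,\xi)$.

Suppose that $\Delta$ violates the conclusion, and put $X=|\phi\cdot\Delta|\le1$. From
$$
X^2\le4^{-J}+\sum_{j=1}^J4^{1-j}\,\mathbf 1[X>2^{-j}]
$$
we obtain $\Pr[X>2^{-j}]\ge p_j$ for some $j$.

The vector $\Delta$ is the mean of a distribution on $\mathcal V$. Let $\xi$ be the average of $q_j$ independent draws from it. For each fixed $\phi$, Hoeffding's inequality for the real and imaginary parts gives
$$
\Pr_\xi\big[\,|\phi\cdot(\xi-\Delta)|>2^{-j-1}\big]\le4e^{-q_j4^{-j}/64}\le p_j/8.
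$$
By averaging, there is a $\xi$ for which this deviation has both probability over $\phi$ and sample frequency at most $p_j/4$. For that $\xi$ we have $\Pr A_{j,\xi}\ge3p_j/4$. Since every $\phi_i\cdot\Delta$ vanishes, the sample frequency of $A_{j,\xi}$ is at most $p_j/4$. This contradicts the choice of the samples. $\square$

*Signal carried by few-body strings.* Fix a unitary basis, and put $\kappa=(k-k_0)/n$ and $\theta=\theta(\kappa)$. Call a $d^2\times d^2$ matrix $\Delta$ *concentrated* if
$$
\|\Delta\|_{\ell_1}=1\qquad\text{and}\qquad\|\Delta\|_{\ell_2}^2\ge\frac1{16s}.
$$
We will construct a list whose data vanish on no concentrated matrix.

For a concentrated $\Delta$, define
$$
\mathcal D(P)=\sum_{\alpha,\beta}\Delta_{\alpha\beta}\,\Gamma_\beta^\dagger P\,\Gamma_\alpha,
\qquad
g(z)=\sum_P\mu_z(P)\,\|\mathcal D(P)\|_\tau^2.
$$
The configuration $(\rho,P)$ assigns to $\Delta$ the value $\mathrm{Tr}[\rho\,\mathcal D(P)]$, and $\|\mathcal D(P)\|_\tau\le1$. The polynomial $g$ is a weight enumerator in the spirit of Shor and Laflamme [19]. Expanding it with (A2),
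$$
g(z)=\sum_{\alpha,\beta,\alpha',\beta'}\overline{\Delta_{\alpha\beta}}\,\Delta_{\alpha'\beta'}\;
\tau\big[\Gamma_{\alpha'}\Gamma_\alpha^\dagger\,\mathcal N_z(\Gamma_\beta\Gamma_{\beta'}^\dagger)\big].
$$
The basis is unitary, so each trace has modulus at most $1$ for $|z|\le1$. At $z=0$ the trace equals $\delta_{\alpha\alpha'}\delta_{\beta\beta'}$. Thus $|g|\le1$ on the disk, and $g(0)=\|\Delta\|_{\ell_2}^2$.

If $\kappa<3/4$, take $\lambda$ from Lemma 1. Otherwise let $\lambda$ be the point mass at $0$. Draw $z$ from $\lambda$ and then $P$ from $\mu_z$. This distribution does not depend on $\Delta$, and in both cases
$$
\mathbb E\|\mathcal D(P)\|_\tau^2\ge g(0)^\theta\ge1/\Lambda.
$$

Given $z$, the weight $|P|$ is binomial with mean at most $k-k_0$. Since $k-k_0\ge k/2$, we also have $\theta\le3\pi n/2k\le5n/k$. Bernstein's inequality gives
$$
\Pr[\,|P|>k\,]\le e^{-k_0^2/2k}=(32s)^{-5n/k}\le(32s)^{-\theta}\le\frac1{2\Lambda}.
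$$
Every concentrated matrix therefore satisfies
$$
\mathbb E\big[\mathbf 1_{|P|\le k}\,\|\mathcal D(P)\|_\tau^2\big]\ge\frac1{2\Lambda}.
\tag{D1}
$$

*Input states.* Let $G$ be a random operator, independent of $P$, with $\mathbb E|\tau(GA)|^2=\|A\|_\tau^2$ for all $A$. Define a random vector of length $N=16^n$ by
$$
\phi_{\alpha\beta}=\mathbf 1_{|P|\le k}\;\tau(G\,\Gamma_\beta^\dagger P\,\Gamma_\alpha).
$$
By (D1), $\mathbb E|\phi\cdot\Delta|^2\ge1/(2\Lambda)$ for every concentrated $\Delta$. If $G$ is a linear combination of $a$ states, then $\phi\cdot\Delta$ is a linear combination of the data from $a$ configurations. Samples with $\phi=0$ need no configurations. We choose $G$ separately for the three parts of the theorem.

(i) Take $G=\sum_Q\epsilon_QQ$ with independent uniform signs $\epsilon_Q$. It is Hermitian, so $a=2$ suffices. For unitary $A$, Hoeffding's inequality gives $\Pr[|\tau(GA)|>B]\le4e^{-B^2/4}$. Choose $B^2=27n$. For each fixed $P$, the probability that some entry of $\phi$ exceeds $B$ in modulus is then at most $1/12$.

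A sum $S$ of independent signs with complex coefficients satisfies $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2$. By Cauchy–Schwarz, for each fixed $P$, the exceptional event carries at most half of $\mathbb E|\phi\cdot\Delta|^2$. Replace $\phi$ by $0$ on that event and by $\phi/B$ otherwise. Now apply Lemma 3 with $\epsilon=1/(108n\Lambda)$.

(ii) Put $F=I+X+iY+Z=2\sqrt2\,|0\rangle\langle+|$. For a uniformly random string $R$, let
$$
G_R=RF^{\otimes n}R=\sum_Q\omega_Q\langle R,Q\rangle\,Q,\qquad|\omega_Q|=1.
$$
Orthogonality of characters gives the required second moment for $G_R$, and hence for $G=U^\dagger G_RU$. In the Pauli-error basis all entries of $\phi$ have modulus at most $1$. Apply Lemma 3 with $\epsilon=1/(2\Lambda)$. The operator $G$ has rank one, so by polarization it is a combination of four pure states.

(iii) If $U$ is a Clifford gate, $\Gamma_\beta^\dagger P\Gamma_\alpha$ is a Pauli string up to a phase. The argument for (ii) then works with $G=G_R$.

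The operator $F^{\otimes n}$ is supported on the symmetric subspace, which has dimension $n+1$. The states $|\varphi\rangle\langle\varphi|^{\otimes n}$ span all operators on that subspace. Indeed, for $\varphi=(1,\zeta)$, the coefficients of $\langle\varphi^{\otimes n}|A|\varphi^{\otimes n}\rangle$ as a polynomial in $\zeta$ and $\bar\zeta$ are nonzero multiples of the entries of $A$ in the Dicke basis. Conjugating by $R$ shows that $G_R$ is a combination of $(n+1)^2$ pure product states.

*Recovery.* In each case we have a list of the stated length whose data vanish on no concentrated matrix. The last step is standard [15]. Let $\chi^\star$ solve (3), and put $\Delta=\chi^\star-\chi$. Its data vanish, so
$$
\|\Delta\|_{\ell_2}\le\frac{\|\Delta\|_{\ell_1}}{4\sqrt s}.
$$
Let $S$ index the $s$ largest entries of $\chi$ in modulus. From $\|\chi^\star\|_{\ell_1}\le\|\chi\|_{\ell_1}$ we get
$$
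\|\Delta\|_{\ell_1}\le2\|\Delta_S\|_{\ell_1}+2\sigma_s(\chi)
\le2\sqrt s\,\|\Delta\|_{\ell_2}+2\sigma_s(\chi)
\le\tfrac12\|\Delta\|_{\ell_1}+2\sigma_s(\chi).
$$
Hence $\|\Delta\|_{\ell_1}\le4\sigma_s(\chi)$ and $\|\Delta\|_{\ell_2}\le\sigma_s(\chi)/\sqrt s$. $\square$

## Appendix E: Unlimited few-body data

We prove Theorem 3 and the estimates (7).

*Part (i).* Let $\mathcal S$ have Kraus operators $K_i$. For a unit vector $c$, put $\Gamma=\sum_\alpha c_\alpha\Gamma_\alpha$ and
$$
q(w)=\sum_i\sum_{|Q|=w}|\tau(QK_i\Gamma^\dagger)|^2,\qquad w=0,\dots,n.
$$
Then $q(0)=c^\dagger\chi c$. Trace preservation gives
$$
\sum_wq(w)=\sum_i\tau(\Gamma K_i^\dagger K_i\Gamma^\dagger)=1,
$$
so $q$ is a probability distribution even when $\Gamma$ is not unitary. By (A2),
$$
\sum_wq(w)z^w=\sum_i\tau\big[\Gamma K_i^\dagger\,\mathcal N_z(K_i\Gamma^\dagger)\big]
=\sum_P\mu_z(P)\,\tau\big[\Gamma\,\mathcal S^\dagger(P)\,\Gamma^\dagger P\big].
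$$

Let $q'$ come from a $k$-equivalent process. The two processes have the same $\mathcal S^\dagger(P)$ for $|P|\le k$, and $\mu_z(P)$ is divisible by $(1-z)^{|P|}$. The two generating functions therefore differ by a multiple of $(1-z)^{k+1}$. It follows that $q$ and $q'$ have the same moments up to order $k$. With $p$ the optimal polynomial in the definition of $E_k$,
$$
|c^\dagger(\chi-\chi')c|=\Big|\sum_w\big(q(w)-q'(w)\big)\big(\delta_{w0}-p(w)\big)\Big|\le2E_k.
$$

Conversely, linear programming duality gives distributions $q,q'$ on $\{0,\dots,n\}$ with equal moments up to order $k$ and $q(0)-q'(0)=2E_k$. After any gate $U$, draw $w$ from $q$ or from $q'$, and apply $Z$ to a uniformly random set of $w$ qubits. Given $w$, the mean sign acquired by a string $P$ is a polynomial in $w$ of degree at most $|P|$. The two processes are thus $k$-equivalent, and their diagonal entries at $U$ differ by $2E_k$.

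*Part (ii).* Order eigenvalues decreasingly. Since $\chi-\chi'\le\chi$, part (i) gives $\lambda_j(\chi-\chi')\le\min\{2E_k,\lambda_j(\chi)\}$. The difference is traceless, so half its trace norm is the sum of its positive eigenvalues. Hence
$$
\tfrac12\|\chi-\chi'\|_{\rm tr}\le2sE_k+\sum_{j>s}\lambda_j(\chi).
$$
The last sum is the trace-norm distance from $\chi$ to the matrices of rank at most $s$. These include all $s$-sparse matrices, and $\|\cdot\|_{\rm tr}\le\|\cdot\|_{\ell_1}$, so the sum is at most $\sigma_s(\chi)$. It vanishes for every process of Kraus rank at most $s$, so the threshold applies to these processes as well.

*Part (iii).* Let $\Pi_-$ and $\Pi_+$ project onto the computational basis states of Hamming weight at most $(n-k-1)/2$ and at least $(n+k+1)/2$, respectively. Each has rank $b_kd$, and $\Pi_-M\Pi_+=0$ for every $k$-body $M$.

Choose at most $s-1$ mutually orthogonal input subspaces $B_1,B_2,\dots$. Each is to have even dimension at most $2b_kd$, and their total dimension is to be $d\min\{1,2(s-1)b_k\}$. Let $V_0$ project onto their orthogonal complement.

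For $j\ge1$, let $V_j$ be a partial isometry with initial space $B_j$. It is to send half of an orthonormal basis of $B_j$ into the range of $\Pi_-$, and the other half into the range of $\Pi_+$. Put $V_j'=(\Pi_--\Pi_+)V_j$.

Both $\{V_0,V_1,V_2,\dots\}$ and $\{V_0,V_1',V_2',\dots\}$ are Kraus families. They define $k$-equivalent processes, because $V_j^\dagger MV_j=V_j'^\dagger MV_j'$ for $k$-body $M$. Operators with different indices have orthogonal initial spaces, and $\tau(V_j^\dagger V_j')=0$. The nonzero operators can therefore be normalized and extended to an orthonormal basis.

In this basis both process matrices are diagonal and $s$-sparse. They share only the entry belonging to $V_0$. Their trace distance is $\sum_{j\ge1}\dim B_j/d$, as claimed. $\square$

*The estimates (7).* For $s=2$, the pair just constructed has $\|\chi-\chi'\|_{\rm op}=2b_k$. Part (i) then gives $b_k\le E_k$.

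For the upper bound we use the discrete Chebyshev polynomials $h_0,\dots,h_n$, normalized by $h_j(0)=1$. They have degree $j$, are orthogonal on $\{0,\dots,n\}$, and satisfy [20]
$$
\sum_{w=0}^nh_j(w)^2=\frac{(n+j+1)!\,(n-j)!}{(2j+1)\,(n!)^2}.
$$
The reciprocal of this number is $a_j-a_{j+1}$, where $a_j=\prod_{i=0}^{j-1}\frac{n-i}{n+i+1}$. The squared Euclidean distance from $\delta_{w0}$ to the polynomials of degree at most $k$ therefore telescopes to $a_{k+1}$. Applying $\frac{1-y}{1+y}\le e^{-2y}$ with $y=\frac{2i+1}{2n+1}$ gives
$$
E_k^2\le a_{k+1}\le e^{-2(k+1)^2/(2n+1)}.
$$

## Appendix F: Restricted isometry with few-body observables

Work in a Pauli-error basis. Let $f(Q)\in\mathbb R^m$ be the data vector of the 1-sparse process $QU$ for any list of $k$-body configurations, with any scaling. A restricted isometry with constant $\delta$ requires
$$
2(1-\delta)\le\|f(Q)-f(Q')\|_{\ell_2}^2\le2(1+\delta)\qquad(Q\ne Q').
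$$

By (C1), $f=\sum_{|P|\le k}f_P\langle P,\cdot\rangle$ with coefficients $f_P\in\mathbb R^m$. Draw $Q$ and $Q'$ uniformly and $R$ from $\nu$, all independently. Using (A1),
$$
\mathbb E\|f(Q)-f(QR)\|_{\ell_2}^2
=2\sum_P\frac{4|P|}{3n}\|f_P\|_{\ell_2}^2
\le\frac{4k}{3n}\,\mathbb E\|f(Q)-f(Q')\|_{\ell_2}^2.
$$
Hence
$$
k\ge\frac{3n}{4}\cdot\frac{1-\delta}{1+\delta},
$$
however many configurations are used. The condition $\delta<\sqrt2-1$ of Ref. [2] therefore forces $k>0.31n$.
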